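# When Does the Second View Help Probabilistic PLS? Exact Limits, a Sharp Criterion, and a First-Order Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic partial least squares (PPLS) fits two views with one likelihood, so it ought to find factors that are too weak to be seen in either view alone. We determine when it does, for $N$ samples in dimensions $p/N\to s_1^2$ and $q/N\to s_2^2$. We compute the limit of the one-factor likelihood as a function of the overlaps with the true loadings. We then prove, for every fixed rank, that maximum likelihood can recover a factor below both single-view PCA thresholds if and only if its latent correlation satisfies
$$\rho^2>\frac{s_1+s_2+s_1s_2}{2\sqrt{(2+s_1)(2+s_2)}}.$$
For $p=q$ this reads $4\rho^4>p/N$, so it always fails when $p\ge4N$. Where recovery occurs, it begins with a jump, and an uninformative local maximum survives beside the global one. For one factor and every $\rho>0$, the likelihood threshold is strictly above the one attained by optimal spectral methods.

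## 1 Introduction

PPLS links two observed views through paired latent factors with orthonormal loadings (el Bouhaddani et al., 2018). Hu and Wang (2026) fit it by fixing the noise variances at spectral estimates and optimizing the remaining likelihood on a product of Stiefel manifolds. Their consistency theory holds the dimensions fixed, while their simulations reach $p/N=1/4$. They also report that weak factors near the edge of the noise spectrum are hard to detect.

This raises a question about the estimator itself. *If a factor is invisible to PCA in each view, does the global maximizer of the PPLS likelihood find it?* Information theory suggests that it should, since any positive latent correlation lowers the optimal threshold. In one view, moreover, maximum likelihood is PCA (Tipping and Bishop, 1999), which attains the optimal threshold. In two views the answer turns out to depend on an explicit competition between correlation and dimension.

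**The contributions are as follows.**

1. **An exact limit.** At prescribed overlaps with the truth, the likelihood of one fitted component converges to the value of a problem in $2\times2$ matrices (Theorem 1).
2. **A sharp criterion for every rank.** Up to a critical correlation $\rho_*$, the fit recovers no factor that both PCAs miss. Above $\rho_*$, it recovers an open set of such factors (Theorem 2).
3. **A first-order transition.** Below the PCA thresholds, the overlaps either vanish or exceed an explicit constant, and a local maximum with vanishing overlaps is always present (Theorem 3).
4. **Strict suboptimality.** The likelihood threshold never reaches the optimal one, although the same loading optimization with suitably frozen scalar parameters does. Even an arbitrarily strong first view can fail to rescue a weak second view (Theorem 4).

## 2 Related Work

**PPLS.** We use the scalar form of the likelihood and the fixed-noise protocol as presented by Hu and Wang (2026). Their Open Problem OP1 seeks a landscape theorem that would justify single-start optimization. Theorem 3 shows that the *sample* landscape has spurious optima in proportional dimensions. It makes no claim about the population landscape.

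**Thresholds in two-view models.** The single-view threshold is due to Baik, Ben Arous and Péché (2005) and Paul (2007). Keup and Zdeborová (2024) derived the Bayes-optimal two-view threshold by methods of statistical physics. For equal dimensions, Li (2025) attained it by counting cycles. Du, Hu and Lepsveridze (2026) attained it by parameter-free spectral methods and proved a matching information-theoretic lower bound. Thresholds are also known for CCA (Bao et al., 2019), for the SVD form of PLS (Mergny and Zdeborová, 2025), and for PCA of the concatenated views in an additive model (Swain, Ridout and Nemenman, 2025). These are the closest results, and none of them treats maximum likelihood. Here the latent covariance is fitted together with the loadings, so the estimator is not a leading eigenvector of a prescribed matrix.

**Techniques.** Our upper bound is a Gaussian comparison in the style of Gordon (1985), a tool that Du, Hu and Lepsveridze also use for their spectral edge. Our lower bound uses Gaussian conditioning (Bolthausen, 2014) and is a two-view version of the bidiagonalization of Silverstein (1985). Huang and Sellke (2023) study the optimization of Gaussian functions on products of spheres. Discontinuous likelihood transitions are known in tensor PCA (Jagannath, Lopatto and Miolane, 2020), whereas our signal is matrix-valued. The main new ingredient is the global inequality of Proposition 1.

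## 3 Model

### 3.1 PPLS in proportional dimensions

We observe $N$ independent copies of
$$x=tW^\top+e,\qquad y=uC^\top+f,\qquad u=tB+h.$$
The loadings $W,C$ have $r_0$ orthonormal columns, $B=\operatorname{diag}(b_j)$, and $t\sim\mathcal N(0,\operatorname{diag}(\theta_j^2))$. The vectors $e,f,h$ are independent isotropic Gaussian noises with variances $\sigma_e^2,\sigma_f^2,\sigma_h^2$. All scalar parameters are positive and fixed, while $p/N\to s_1^2$ and $q/N\to s_2^2$ with $0<s_i<\infty$. The fitted rank $r\ge1$ is fixed and need not equal $r_0$.

Factor $j$ is described by
$$K^{(j)}=\begin{pmatrix}\theta_j^2/\sigma_e^2&b_j\theta_j^2/(\sigma_e\sigma_f)\\ b_j\theta_j^2/(\sigma_e\sigma_f)&(b_j^2\theta_j^2+\sigma_h^2)/\sigma_f^2\end{pmatrix},\qquad \rho_j=\frac{K^{(j)}_{12}}{\sqrt{K^{(j)}_{11}K^{(j)}_{22}}}\in(0,1).\tag{1}$$
The model is **subcritical** if $K^{(j)}_{ii}\le s_i$ for all $j$ and $i=1,2$. This is the regime in which the leading principal components of each view are asymptotically orthogonal to the true loadings.

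Let $X_1,X_2$ be the data matrices divided by $\sqrt N\sigma_e$ and $\sqrt N\sigma_f$, and let $P_1,P_2$ be the true loadings. Then
$$X_i=L_iP_i^\top+E_i,\qquad L_i^\top L_l\to D_{il}:=\operatorname{diag}_j\bigl(K^{(j)}_{il}\bigr),$$
where $E_1,E_2$ have independent $\mathcal N(0,1/N)$ entries.

### 3.2 The fixed-noise objective

For unit vectors $w,c$, let $M(w,c)$ be the $2\times2$ Gram matrix of $X_1w$ and $X_2c$. Form $K_k$ from the parameters of fitted component $k$ as in (1), and set $\Phi_k=K_k(I+K_k)^{-1}$. The scalar expansion of the PPLS objective reads
$$\mathcal L=p\log\sigma_e^2+q\log\sigma_f^2+\frac{\operatorname{tr}S_{xx}}{\sigma_e^2}+\frac{\operatorname{tr}S_{yy}}{\sigma_f^2}-J,$$
$$J=\sum_{k=1}^r\Bigl[\operatorname{tr}\bigl(\Phi_kM(w_k,c_k)\bigr)+\log\det(I-\Phi_k)\Bigr].$$
We allow $b_k\ge0$ and leave the components unordered. A **fit** is any parameter with $J\ge\sup J-o_P(1)$.

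The **overlaps** of $(w,c)$ are $a=(a_1,a_2)=(P_1^\top w,P_2^\top c)$. A fit is **blind** if all its overlaps tend to zero in probability. It is **informed** if, for some $\varepsilon>0$, with high probability some component has $|a_1|,|a_2|\ge\varepsilon$. Here "with high probability" means with probability tending to one.

**Remark 1 (Estimated noise).** Consistent noise estimates change $J$ by $o_P(1)$ uniformly, so we work with the true variances. The noise-subspace estimate of Hu and Wang is consistent, because $\operatorname{tr}S_{xx}/p\to\sigma_e^2$ and $\|S_{xx}\|=O_P(1)$, and likewise for $y$. Our statements about fits also cover the joint maximum likelihood estimator targeted by EM. Indeed, $0\le\sup J\le r\|S_{xx}\|/\sigma_e^2+r\|S_{yy}\|/\sigma_f^2$. Comparison with the variances $(\operatorname{tr}S_{xx}/p,\operatorname{tr}S_{yy}/q)$ then shows that its noise estimates are consistent.

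## 4 The Scalar Objective and Its Limit

Let $g(\lambda)=\lambda-1-\log\lambda$ for $\lambda\ge1$, let $g=0$ on $[0,1]$, and put $H(z)=g(z^2)$. Then
$$G(M):=\max_{0\preceq\Phi\prec I}\bigl[\operatorname{tr}\Phi M+\log\det(I-\Phi)\bigr]=\operatorname{tr}g(M).$$
The maximizer is unique, equals $(I-M^{-1})_+$, and is the gradient of $G$. For given overlaps define
$$\Gamma(a)_{il}=\delta_{il}+a_i^\top D_{il}a_l,\qquad \nu_i=s_i\sqrt{1-|a_i|^2},\qquad A=\Gamma(a)^{1/2}.$$
Call $Z\in\mathbb R^{2\times2}$ *feasible* if its columns satisfy $|Z_i-A_i|\le\nu_i$. Set
$$\psi(\Phi,a)=\max_{Z\text{ feasible}}\operatorname{tr}(\Phi Z^\top Z),\qquad F(a)=\max_{Z\text{ feasible}}G(Z^\top Z).$$
Thus $F(a)=\max_\Phi[\psi(\Phi,a)+\log\det(I-\Phi)]$.

**Lemma 1 (Ambient dimension).** The value $\psi$ is unchanged if $A$ is any $d\times2$ matrix with Gram matrix $\Gamma(a)$, where $d\ge2$, and $Z$ is $d\times2$. The maximum is attained with $|Z_i-A_i|=\nu_i$.

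*Proof.* With $U=Z-A$, the objective is $\operatorname{tr}\Phi\Gamma+\operatorname{tr}\Phi U^\top U+2\langle A\Phi,U\rangle$. For fixed $U^\top U$, the maximum of the inner product is the nuclear norm of $A\Phi(U^\top U)^{1/2}$, which depends on $A$ only through $\Gamma$. The last claim follows from convexity. ∎

**Theorem 1 (Limit of the likelihood).** Let $\psi_N(\Phi,a)$ be the maximum of $\operatorname{tr}\Phi M(w,c)$ over unit vectors with overlaps $a$. Then $\psi_N\to\psi$ in probability, uniformly over $0\preceq\Phi\preceq I$ and $|a_i|\le1$. In particular, for $r=1$ we have $\sup J\to\max F$, and the overlaps of any fit approach the set of maximizers of $F$.

*Proof.* Write the two unit vectors as $P_ia_i+u_i$, with $u_i\perp P_i$ and $|u_i|^2=\omega_i:=1-|a_i|^2$. Since $\|X_i\|=O_P(1)$, the functions $\psi_N$ are equicontinuous in probability. It therefore suffices to fix $\Phi$ and $a$ with $0<|a_i|<1$.

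The matrix $Q_0=[X_1P_1a_1,X_2P_2a_2]$ is independent of the restrictions of $E_i$ to $P_i^\perp$. Its Gram matrix tends to $\Gamma_0=\Gamma(a)-\operatorname{diag}(\omega)\succ0$. We condition on $Q_0$.

**Step 1 (Upper bound).** Let $V$ range over the matrices $\Omega\Phi^{1/2}$ with $\Omega\in\mathbb R^{N\times2}$ and $\|\Omega\|_F\le1$. Then
$$\sqrt{\psi_N}=\max_{V,u}\Bigl[\langle V,Q_0\rangle+\sum_i\langle V_i,E_iu_i\rangle\Bigr].$$
Take independent scalars $\zeta_i$ and vectors $h_i,g_i$, all with $\mathcal N(0,1/N)$ entries, and compare
$$\mathcal X=\sum_i\bigl[\langle V_i,E_iu_i\rangle+\zeta_i|V_i||u_i|\bigr],\qquad \mathcal Y=\sum_i\bigl[|u_i|\langle h_i,V_i\rangle+|V_i|\langle g_i,u_i\rangle\bigr].$$
The covariance of $\mathcal X$ exceeds that of $\mathcal Y$ by
$$\frac1N\sum_i\bigl(|V_i||V_i'|-\langle V_i,V_i'\rangle\bigr)\bigl(|u_i||u_i'|-\langle u_i,u_i'\rangle\bigr)\ge0,$$
and the variances agree. Slepian's inequality (Ledoux and Talagrand, 1991, Corollary 3.12) then says that $\max(\mathcal X+\langle V,Q_0\rangle)$ is stochastically dominated by $\max(\mathcal Y+\langle V,Q_0\rangle)$.

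The $\zeta_i$ terms are $o_P(1)$. With $g_i\in P_i^\perp$, the second maximum equals
$$\max_{|U_i|\le|g_i|\sqrt{\omega_i}}\|(A_N+U)\Phi^{1/2}\|_F,\qquad A_N=Q_0+[\sqrt{\omega_1}h_1,\sqrt{\omega_2}h_2].$$
Since $A_N^\top A_N\to\Gamma(a)$ and $|g_i|\to s_i$, Lemma 1 gives $\psi_N\le\psi+o_P(1)$.

**Step 2 (Construction of loadings).** Write an optimal $Z$ as $A(I+\Xi)$, with $|A\Xi_i|=\nu_i$. For $k\ge0$ define
$$u_{i,k}=s_i^{-2}\,\Pi_{i,k}E_i^\top Q_k\Xi_i,$$
where $\Pi_{i,k}$ projects away from $P_i,u_{i,0},\dots,u_{i,k-1}$. Let $Q_{k+1}$ be $[E_1u_{1,k},E_2u_{2,k}]$ projected away from the columns of $Q_0,\dots,Q_k$.

At stage $k$ we reveal first $E_i^\top Q_k$ and then $E_iu_{i,k}$. Conditionally on the past, the block of $E_i$ orthogonal to all revealed directions still has independent $\mathcal N(0,1/N)$ entries. Suppose inductively that $Q_k^\top Q_k\to\Gamma_k\succ0$. The law of large numbers gives
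$$|u_{i,k}|^2\to\omega_i^{(k)}:=s_i^{-2}(\Xi^\top\Gamma_k\Xi)_{ii}>0,\qquad Q_k^\top E_iu_{i,k}\to\Gamma_k\Xi_i,\qquad \Gamma_{k+1}=\operatorname{diag}(\omega^{(k)}).$$
For $j<k$ we have $Q_j^\top E_iu_{i,k}=o_P(1)$, because $E_i^\top Q_j$ is already revealed and $u_{i,k}$ is conditionally Gaussian with covariance $O_P(1/N)$. Hence
$$[E_1u_{1,k},E_2u_{2,k}]=Q_k\Xi+Q_{k+1}+o_P(1).$$

**Step 3 (Summation).** Put $\mathsf B_{il}=\Xi_{li}^2/s_i^2$, so that $\omega^{(k+1)}=\mathsf B\omega^{(k)}$. The constraints $|A\Xi_i|=\nu_i$ say that $\omega=\omega^{(0)}+\mathsf B\omega$. Since $\omega^{(0)}>0$ entrywise, $\mathsf B\omega\le(1-\varepsilon)\omega$ for some $\varepsilon>0$. Thus $\sum_k\omega^{(k)}=\omega$ and $\sum_k\Gamma_k=\Gamma(a)$.

Take $u_i=\sum_{k<n}u_{i,k}$. The two score vectors are then the columns of $\sum_{k<n}Q_k(I+\Xi)+Q_n+o_P(1)$. The $Q_k$ are mutually orthogonal. Letting $N\to\infty$ and then $n\to\infty$, the Gram matrix tends to $(I+\Xi)^\top\Gamma(a)(I+\Xi)=Z^\top Z$, and $|u_i|^2\to\omega_i$. Rescaling $u_i$ to the exact norm has a vanishing effect, so $\psi_N\ge\psi-o_P(1)$.

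For $r=1$, the admissible $\Phi$ are dense in $\{0\preceq\Phi\prec I,\ \Phi_{12}\ge0\}$, and the sign of $\Phi_{12}$ can be absorbed into $c$. This gives the last assertion. ∎

The value that can be obtained from noise alone is central to what follows. Define
$$F_0=H(1+s_1)+H(1+s_2),\qquad \Phi_0=I-\operatorname{diag}(1+s_i)^{-2}.$$
The matrix $\Phi_0$ corresponds to the parameters
$$\theta^2/\sigma_e^2=s_1(2+s_1),\qquad b=0,\qquad \sigma_h^2/\sigma_f^2=s_2(2+s_2).\tag{2}$$

**Corollary 1 (Bounds for every rank).** Uniformly in the parameters, with $a^{(k)}$ the overlaps of component $k$,
$$J\le\sum_k\bigl[\psi(\Phi_k,a^{(k)})+\log\det(I-\Phi_k)\bigr]+o_P(1)\le\sum_kF(a^{(k)})+o_P(1).$$
Conversely, any fixed number of components with parameters (2) can be chosen orthogonal to any boundedly many vectors, each contributing at least $F_0-o_P(1)$. In particular, $J\ge rF_0-o_P(1)$ at a point with zero overlaps.

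*Proof.* The first claim is Theorem 1. For the second, take leading eigenvectors of $X_i^\top X_i$ compressed to the orthogonal complement of the given vectors. By interlacing and the Marchenko–Pastur law, their eigenvalues are at least $(1+s_i)^2-o_P(1)$. Since $\Phi_0$ is diagonal, the cross-covariances do not enter. ∎

## 5 Recovery Thresholds and Landscape

### 5.1 A global inequality

Put
$$T_i=\frac{s_i}{2+s_i},\qquad \chi=\frac2{T_1+T_2},\qquad \rho_*^2=\frac{\sqrt{(2+s_1)(2+s_2)}}{2\chi}=\frac{s_1+s_2+s_1s_2}{2\sqrt{(2+s_1)(2+s_2)}}.$$
For $\alpha\ge1$ and $n>0$, define
$$z=\alpha+n,\quad \eta=\frac n{z-1/z}\in(0,1),\quad e=2\eta-1,\quad \xi=1-\alpha^{-2},\quad S^2=e^2+\tfrac12(1-e^2)\xi.\tag{3}$$
The next lemma bounds what can be gained by correlating the two scores. The lemma after it bounds what this costs in each view. Both are proved in Appendix A.

**Lemma 2 (Gain from correlation).** Write $\Gamma(a)_{ii}=\alpha_i^2$ and $\Gamma(a)_{12}^2=\varrho^2(\alpha_1^2-1)(\alpha_2^2-1)$ with $0\le\varrho\le1$. For any positive $n_i\ge\nu_i$, in the notation (3),
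$$F(a)\le\sum_i\bigl[H(z_i)-(n_i^2-\nu_i^2)\bigr]+\frac{2\varrho^2\xi_1\xi_2}{S_1+S_2}\int_0^1\frac{du}{\sqrt{(1-u\xi_1)(1-u\xi_2)}},$$
where the last term is zero if $\xi_1\xi_2=0$. Moreover, $F(0)=F_0$, and $\Phi_0$ is the only maximizer of $\psi(\Phi,0)+\log\det(I-\Phi)$.

**Lemma 3 (Cost in one view).** Let $s>0$, $x\in[0,1]$, $\alpha=\sqrt{1+sx}$, $n=s\sqrt{1-x}$ and $m=\alpha-1/\alpha$. Then:

(a) $H(1+s)-H(\alpha+n)\ge(2+s)m^2/4$, strictly if $x>0$;

(b) $\alpha S^2\ge(s/(2+s))^2$ if $x<1$.

**Proposition 1 (Global inequality).** In a subcritical model, let $\bar\rho=\max_j\rho_j$, $m_i=\alpha_i-1/\alpha_i$ and $d_i=s_i(s_i|a_i|^2-a_i^\top D_{ii}a_i)\ge0$. Then
$$F(a)-F_0\le-\frac{2+s_1}4m_1^2-\frac{2+s_2}4m_2^2+\chi\bar\rho^2m_1m_2-d_1-d_2,\tag{4}$$
and the inequality is strict for $a\neq0$.

*Proof.* Cauchy–Schwarz gives $\varrho\le\bar\rho$. Put $x_i=(\alpha_i^2-1)/s_i\le|a_i|^2$ and $n_i=s_i\sqrt{1-x_i}$, so that $n_i^2-\nu_i^2=d_i$. Suppose first that $x_i<1$.

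Since $2\log\alpha\le\alpha-1/\alpha$, we have $\int_0^1(1-u\xi_i)^{-1}du\le\alpha_i$. By Cauchy–Schwarz, the integral in Lemma 2 is at most $\sqrt{\alpha_1\alpha_2}$. Lemma 3(b) gives $S_1+S_2\ge(T_1+T_2)/\sqrt{\alpha_1\alpha_2}$. As $\xi_i\alpha_i=m_i$, we obtain
$$F(a)\le\sum_i[H(z_i)-d_i]+\chi\bar\rho^2m_1m_2.$$
This extends to $x_i=1$ by continuity. Now apply Lemma 3(a), noting that $x_i>0$ whenever $a_i\ne0$. ∎

### 5.2 The sharp criterion

The quadratic form in (4) is nonpositive exactly when $\bar\rho\le\rho_*$. The next theorem shows that this condition cannot be improved. Let $K^\sharp(\rho)$ be the matrix with diagonal $(s_1,s_2)$ and off-diagonal entry $\rho\sqrt{s_1s_2}$.

**Theorem 2 (When the second view helps).** Consider subcritical models, with any true rank and any fitted rank.

(i) If every $\rho_j\le\rho_*$, every fit is blind. The fitted scalar parameters of each component converge to (2).

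(ii) If $\rho_*<\rho<1$, there are $\delta>0$ and a neighborhood of $K^\sharp(\rho)$, independent of the ranks, with the following property. Whenever some $K^{(j)}$ lies in the neighborhood, $\sup J\ge rF_0+\delta$ with high probability, and every fit is informed.

*Proof.* **Step 1 (Blindness).** Under (i), Proposition 1 gives $F(a)<F_0$ for $a\ne0$. By Lemma 2, $(\Phi_0,0)$ is then the unique maximizer of $\psi(\Phi,a)+\log\det(I-\Phi)$. Corollary 1 and compactness force every component of a fit to converge to it.

**Step 2 (Beating the noise at $K^\sharp$).** Let $K^{(j)}=K^\sharp(\rho)$ and $h_i=(2+s_i)^{-1/2}$. Take $a_i$ to be $\sqrt{\varepsilon h_i/s_i}$ times the $j$th coordinate vector. Then
$$\alpha_i+\nu_i=1+s_i-\varepsilon^2h_i^2\frac{1+s_i}{8s_i}+O(\varepsilon^3).$$
The columns of $A$ make the angle $\pi/2-\vartheta$, where $\vartheta=\varepsilon\rho\sqrt{h_1h_2}+O(\varepsilon^2)$.

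Turn the ray through $A_i$ toward the other column by the angle $\vartheta_i=\chi\vartheta/(2+s_i)$. Let $Z_i$ be the farthest point on the new ray with $|Z_i-A_i|=\nu_i$. Then
$$|Z_i|=\alpha_i\cos\vartheta_i+\sqrt{\nu_i^2-\alpha_i^2\sin^2\vartheta_i}=\alpha_i+\nu_i-\vartheta_i^2\frac{1+s_i}{2s_i}+O(\varepsilon^3).$$
Because $\sum_i(2+s_i)^{-1}=1-1/\chi$, the columns of $Z$ make the angle $\pi/2-\chi\vartheta$. For small $\varepsilon$ we have $M:=Z^\top Z\succ I$. Using $H'(1+s)=2s(2+s)/(1+s)$,
$$\begin{aligned}G(M)&=H(|Z_1|)+H(|Z_2|)-2\log\cos(\chi\vartheta)\\&=F_0-\sum_i(2+s_i)\Bigl(\frac{\varepsilon^2h_i^2}4+\vartheta_i^2\Bigr)+\chi^2\vartheta^2+O(\varepsilon^3)\\&=F_0+\frac{\varepsilon^2}2\Bigl(\frac{\rho^2}{\rho_*^2}-1\Bigr)+O(\varepsilon^3).\end{aligned}$$

**Step 3 (The shared residual variance).** The optimal factor matrix for $M$ is $K=M-I$. Its residual variance $K_{22}-K_{12}^2/K_{11}$ equals $s_2(2+s_2)+O(\varepsilon^2)$. Adjust $K_{22}$ so that this variance is exactly $s_2(2+s_2)$. Since $K$ was a stationary point, the adjustment costs $O(\varepsilon^4)$.

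Fix a small $\varepsilon$. We have found $(\Phi,a)$ with the residual variance of (2) and with
$$\psi(\Phi,a)+\log\det(I-\Phi)>F_0+2\delta$$
for some $\delta>0$. By continuity, this persists for $K^{(j)}$ near $K^\sharp(\rho)$. Realize this component by Theorem 1, and add $r-1$ orthogonal components from Corollary 1. All components share one value of $\sigma_h^2$, so $\sup J\ge rF_0+\delta$ with high probability.

**Step 4 (Both overlaps are positive).** With high probability, some component of a fit now has $F(a)\ge F_0+\delta/(2r)$. By (4), $\chi m_1m_2\ge\delta/(2r)$. Since $m_i\le s_i|a_i|^2$, the fit is informed. ∎

### 5.3 A jump and a spurious local maximum

Suppose that $k_i:=\max_jK^{(j)}_{ii}<s_i$ for both views, and put
$$\kappa=\min_is_i(s_i-k_i),\qquad \varepsilon_0=\frac\kappa{2\chi k_1k_2}.$$

**Theorem 3 (First-order behavior).** The following hold for all ranks.

(i) For every fit and every $\varepsilon>0$, with high probability either all overlaps have norm at most $\varepsilon$, or some component has $|a_1|^2,|a_2|^2>\varepsilon_0$.

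(ii) With high probability, $J$ has a local maximizer with overlaps $o_P(1)$ and value $rF_0+o_P(1)$. Along any continuous path from it to a point with a squared overlap above $\varepsilon_0$, the objective falls to at most $rF_0-\kappa\varepsilon_0/2+o_P(1)$.

In particular, this local maximum is spurious whenever $\sup J\ge rF_0+\delta$, as in Theorem 2(ii).

*Proof.* In (4) we have $d_i\ge\kappa|a_i|^2$ and $m_i\le k_i|a_i|^2$. Therefore
$$F(a)\le F_0-\frac\kappa2\bigl(|a_1|^2+|a_2|^2\bigr)\qquad\text{whenever }\min_i|a_i|^2\le\varepsilon_0.\tag{5}$$
Together with Corollary 1, this proves (i).

For (ii), restrict $J$ to the set where all squared overlaps are at most $\varepsilon_0$. By (5), Lemma 2 and Corollary 1, the restricted supremum is $rF_0+o_P(1)$. All near-maximizers have overlaps near zero and scalar parameters near (2). The supremum is thus attained, at a point where no overlap constraint is active. That point is a local maximizer of $J$. A path leaving the set crosses its boundary, where (5) gives the stated bound. ∎

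### 5.4 Comparison with the optimal threshold

Now let $r_0=1$, with factor matrix $K$ and correlation $\rho$. Put $k_{il}=K_{il}/\sqrt{s_is_l}$, and let $\Lambda(K)$ be the top eigenvalue of the matrix $(k_{il}^2)$. For $p=q$, uniformly random loadings and $K_{ii}<s_i$, the condition $\Lambda=1$ is the information-theoretic threshold for detection and for recovery of the scores (Du, Hu and Lepsveridze, 2026, Theorem 1.3). We use their result only for interpretation.

Along a ray $K=\tau K^\circ$, define $\tau_{\rm opt}$ by $\Lambda=1$, and let $\tau_{\rm PCA}=\min_is_i/K^\circ_{ii}$. Since $K^\circ_{12}>0$, we have $\tau_{\rm opt}<\tau_{\rm PCA}$.

**Theorem 4 (Strict suboptimality).**

(i) There is a threshold $\tau_{\rm ML}$ with $\tau_{\rm opt}<\tau_{\rm ML}\le\tau_{\rm PCA}$ such that fits of every rank are blind for $\tau<\tau_{\rm ML}$, and rank-one fits are informed for $\tau_{\rm ML}<\tau\le\tau_{\rm PCA}$.

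(ii) If $\Lambda(K)>1$, there is a deterministic $\Phi$, depending on $K,s_1,s_2$, such that the maximizers of $\operatorname{tr}\Phi M(w,c)$ have $|a_1|+|a_2|$ bounded away from zero with high probability.

(iii) If $4\rho^2(2+s_2)K_{22}<s_2^2(s_2-K_{22})$, every rank-one fit has $a_2\to0$ in probability, however large $K_{11}$ is.

*Proof.* **Step 1 (A bound at fixed $\Phi$).** Let $\Phi\succ0$. For diagonal $0\prec\eta\prec\Phi^{-1}$, put $R=(\Phi^{-1}-\eta)^{-1}$. Completing the square gives
$$\operatorname{tr}\Phi Z^\top Z-\sum_i|Z_i-A_i|^2/\eta_i\le\operatorname{tr}R\Gamma(a),$$
with equality at $Z=A(I+R\eta)$.

Choose $\eta$ to minimize $\operatorname{tr}R+\sum_is_i^2/\eta_i$. This function diverges at the boundary, so the minimizer is stationary, which means that $r_i:=|R_i|=s_i/\eta_i$. Hence $I+R\eta$ is feasible at $a=0$, and $\psi(\Phi,0)=\operatorname{tr}R+\sum_is_i^2/\eta_i$. With $h_i=s_ia_i^2$, it follows that
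$$\psi(\Phi,a)-\psi(\Phi,0)\le\sum_{i,l}R_{il}K_{il}a_ia_l-\sum_ir_ih_i.\tag{6}$$
By Cauchy–Schwarz and then the arithmetic–geometric mean inequality, the double sum is at most
$$\Bigl(\sum_{i,l}R_{il}^2\sqrt{\tfrac{h_ih_l}{r_ir_l}}\Bigr)^{1/2}\Bigl(\sum_{i,l}k_{il}^2\sqrt{h_ih_lr_ir_l}\Bigr)^{1/2}\le\sqrt\Lambda\sum_ir_ih_i.$$

**Step 2 (Proof of (i)).** If $\Lambda\le1$, Step 1 gives $\psi(\Phi,a)\le\psi(\Phi,0)$, and this extends to singular $\Phi$ by continuity. By Lemma 2, $F(a)\ge F_0$ would then require the optimal $\Phi$ to be $\Phi_0$. For $\Phi_0$ the matrix $R$ is diagonal, and the right side of (6) is $\sum_iR_{ii}(K_{ii}-s_i)a_i^2$. This is negative for $a\ne0$.

Thus $\tau_{\rm opt}$ belongs to
$$\mathcal B=\{\tau\le\tau_{\rm PCA}:F(a)<F_0\text{ for all }a\ne0\}.$$
By (5) near $a=0$ and compactness elsewhere, $\mathcal B$ contains a neighborhood of $\tau_{\rm opt}$.

If $a\ne0$ and $a_1a_2=0$, then $F(a)<F_0$ by (4). If $a_1a_2\ne0$, increasing $\tau$ adds a positive definite matrix $\Delta$ to $\Gamma(a)$. Appending the rows of $\Delta^{1/2}$ to $A$ and $Z$ in Lemma 1 shows that $\psi$ increases by at least $\operatorname{tr}\Phi\Delta$. The optimal $\Phi$ is nonzero, so $F(a)$ strictly increases. Hence $\mathcal B$ is an interval, and $\max F>F_0$ beyond $\tau_{\rm ML}:=\sup\mathcal B$. Conclude as in Steps 1 and 4 of Theorem 2.

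**Step 3 (Proof of (ii)).** Let $\pi$ be the positive top eigenvector of $(k_{il}^2)$. Set $R_{il}=k_{il}\sqrt{\pi_i\pi_l}$, so that $R\succ0$ and $r_i=\sqrt\Lambda\,\pi_i$. Take $\eta_i=s_i/r_i$ and $\Phi=(R^{-1}+\eta)^{-1}$. Rescaling $\Phi$ to lie below $I$ does not change the maximizers.

As in Step 1, $I+R\eta$ attains $\psi(\Phi,0)$. For $a_i=\sqrt{\varepsilon\pi_i/s_i}$, use the feasible matrix $Z=A+R\eta\operatorname{diag}(\sqrt{1-a_i^2})$. Since $(I+R\eta)\Phi=R$, a first-order expansion gives
$$\psi(\Phi,a)-\psi(\Phi,0)\ge\varepsilon(\Lambda-\sqrt\Lambda)|\pi|^2+O(\varepsilon^2)>0.$$
Now apply Theorem 1.

**Step 4 (Proof of (iii)).** Apply Lemma 2 with $n_1=\nu_1$, treating $|a_1|=1$ by continuity, and with $n_2$ as in Proposition 1. The integral is at most $2\alpha_2$. By Lemma 3(b), the last term of Lemma 2 is at most
$$4\rho^2m_2/S_2\le4\rho^2m_2\sqrt{\alpha_2}/T_2\le4\rho^2K_{22}a_2^2/T_2.$$
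Also $F(a_1,0)\ge H(\alpha_1+\nu_1)+H(1+s_2)$. Therefore
$$F(a)\le F(a_1,0)-\bigl[s_2(s_2-K_{22})-4\rho^2K_{22}/T_2\bigr]a_2^2.$$
The bracket is positive by assumption, so Theorem 1 gives $a_2\to0$. ∎

## 6 Discussion

**Equal views.** Take one factor with $p/N,q/N\to\gamma$ and $K_{11}=K_{22}=k$. The thresholds in $k$ are:

| Method | Threshold |
|---|---|
| Optimal spectral method | $\sqrt{\gamma/(1+\rho^2)}$ |
| PCA of one view | $\sqrt\gamma$ |
| PPLS likelihood, $\gamma\ge4\rho^4$ | exactly $\sqrt\gamma$ |
| Rank-one PPLS likelihood, $\gamma<4\rho^4$ | strictly between the first two, with a jump |

For the third row, Theorem 2 gives blindness up to $\sqrt\gamma$. Above it, $\max F>F_0$ because $\sqrt{1+kx}+\sqrt{\gamma(1-x)}>1+\sqrt\gamma$ for small $x>0$. At $\gamma=1/4$, the ratio in the larger simulations of Hu and Wang, the critical correlation is $\rho_*=1/2$.

**Where the likelihood loses.** The model can pair the top noise eigenvector of one view with that of the other, set $b=0$, and absorb the second eigenvalue into $\sigma_h^2$. This earns $F_0$ per component, and a true factor must do better. By Theorem 4(ii), the loss comes from fitting the scalar parameters, since the loading optimization alone can reach the optimal threshold.

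**Consequences for fitting.** Better optimization cannot repair the blind phase, because the global optimum is itself blind. Where the second view does help below the PCA thresholds, Theorem 3 shows that multiple starts address a real obstacle. The barrier around the blind local maximum has height of order $N$ in the log-likelihood.

## 7 Conclusion

The PPLS likelihood recovers factors below both PCA thresholds precisely when $\rho>\rho_*$, and then only through a discontinuous transition. The criterion and the landscape result hold for every fixed rank. They are asymptotic results for isotropic Gaussian noise, and we report no simulations. Two problems remain.

**OP1 (Exact limit for several components).** For $r>1$ we have only the bounds of Corollary 1. An exact limit would locate the transition when $\rho>\rho_*$.

**OP2 (Dynamics).** We have not determined whether EM or Riemannian descent, started at random, reaches the blind or the informed maximum.

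## Appendix A. Supplementary Proofs

### A.1 Proof of Lemma 2

Let $\eta=\operatorname{diag}(\eta_i)$ be given by (3), and put $\mu=\eta^{-1}$ and $\beta=(\eta(I-\eta))^{-1/2}$. For $\lambda\ge4$, define $\varphi(\lambda)=y+2-\log y$, where $y\ge1$ solves $y+2+1/y=\lambda$. Then $\varphi'(\lambda)=\frac12(1+\sqrt{1-4/\lambda})$.

**Step 1 (An explicit dual bound).** For $\Gamma\succeq I$ and $A=\Gamma^{1/2}$, we claim that every $Z$ satisfies
$$G(Z^\top Z)-\sum_i\mu_i|Z_i-A_i|^2\le\mathcal D(\Gamma):=\operatorname{tr}\varphi(\beta\Gamma\beta)+\log\det(\mu-I)-\operatorname{tr}\mu\Gamma-2,\tag{7}$$
with equality for at most one $Z$.

The left side is continuously differentiable. It tends to $-\infty$ as $Z\to\infty$, because $G(Z^\top Z)\le\|Z\|_F^2$ and $\mu_i>1$. At a maximizer, put $M=Z^\top Z$ and $\Phi=\nabla G(M)$. Stationarity gives $A=Z(I-\Phi\eta)$, so both factors are invertible.

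If $Mv=\lambda v$ with $v\ne0$ and $\lambda\le1$, then $\Phi v=0$. Hence $v^\top\Gamma^{-1}v=v^\top M^{-1}v=|v|^2/\lambda$, which forces $\lambda=1$. Thus $M\succeq I$, $\Phi=I-M^{-1}$ and $G(M)=\operatorname{tr}M-2-\log\det M$.

With $Y=Z(\mu-I)^{1/2}$, stationarity becomes $A\beta=Y+Y^{-\top}$. Let $y_1,y_2$ be the eigenvalues of $Y^\top Y$. The eigenvalues of $\beta\Gamma\beta$ are then $y_j+2+1/y_j$, and the left side of (7) equals
$$\sum_j(y_j+2-\log y_j)+\log\det(\mu-I)-\operatorname{tr}\mu\Gamma-2.\tag{8}$$
For $y>1$ we have $y-\log y>1/y+\log y$, which proves (7). Equality requires $Y^\top Y\succeq I$. This determines $Y^\top Y$ from $\beta\Gamma\beta$, and then $Y$ from $A\beta$.

**Step 2 (The diagonal case).** For $\Gamma=\operatorname{diag}(\alpha_i^2)$, the matrix $Z=\operatorname{diag}(z_i)$ is stationary by (3). It has $y_i=z_i(z_i\alpha_i-1)/n_i>1$. Hence (8) gives
$$\mathcal D(\Gamma)=\sum_i[H(z_i)-\mu_in_i^2].$$
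Taking $\Gamma=I$ and $n_i=s_i$ shows that $F(0)=F_0$, attained only at $Z=\operatorname{diag}(1+s_i)$. The uniqueness of $\Phi_0$ follows.

**Step 3 (Turning on the correlation).** Let $\Gamma_t$ have diagonal $\alpha_i^2$ and squared off-diagonal entry $t\alpha_1^2\alpha_2^2$, for $0\le t\le t_0:=\varrho^2\xi_1\xi_2$. Then $\Gamma_t\succeq I$ and $\mathcal D(\Gamma_{t_0})=\mathcal D(\Gamma(a))$.

For $t>0$, the eigenvalues $\lambda_1>\lambda_2$ of $\beta\Gamma_t\beta$ have a constant sum and a product proportional to $1-t$. Therefore
$$\dot\lambda_1=-\dot\lambda_2=\frac{\lambda_1\lambda_2}{(1-t)(\lambda_1-\lambda_2)}.$$
Using the formula for $\varphi'$, we obtain
$$\frac d{dt}\mathcal D(\Gamma_t)=\frac2{(1-t)\operatorname{tr}\sqrt{N_t}},\qquad N_t=I-4(\beta\Gamma_t\beta)^{-1}.\tag{9}$$

**Step 4 (Bounding the derivative).** Since $4\beta_i^{-2}=1-e_i^2$, we can write $N_t=\operatorname{diag}(e_i^2)+P$, where
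$$P=4\beta^{-1}(I-\Gamma_t^{-1})\beta^{-1}\succeq0,\qquad P_{ii}=(1-e_i^2)\frac{\xi_i-t}{1-t}.$$
We claim that
$$\operatorname{tr}\sqrt{N_t}\ge\sum_i\sqrt{e_i^2+P_{ii}/2}.$$
To see this, square both sides and use $(\operatorname{tr}\sqrt{N_t})^2=\operatorname{tr}N_t+2\sqrt{\det N_t}$. The claim then follows from
$$\prod_i(e_i^2+P_{ii}/2)\le\det N_t+P_{11}P_{22}/4\qquad\text{and}\qquad\sqrt{P_{11}P_{22}}\le\tfrac12\operatorname{tr}P.$$

Write $t=ut_0\le u\xi_1\xi_2$. Then $1-t\ge1-u\xi_i$ for both $i$, and $\xi_1-t\ge\xi_1(1-u\xi_2)$. Thus
$$(1-t)^2\bigl(e_1^2+P_{11}/2\bigr)\ge(1-u\xi_1)(1-u\xi_2)S_1^2,$$
and symmetrically for the second view. Integrating (9) bounds $\mathcal D(\Gamma_{t_0})-\mathcal D(\Gamma_0)$ by the last term of the lemma.

Finally, (7) gives $F(a)\le\mathcal D(\Gamma(a))+\sum_i\mu_i\nu_i^2$. Step 2 and $\mu_i>1$ complete the proof. ∎

### A.2 Proof of Lemma 3

Write $w=\sqrt{1-x}$, $z=\alpha+sw$ and $z_0=1+s$. Since $\alpha^2+sw^2=1+s$, we have
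$$\Delta:=z_0^2-z^2=s(\alpha-w)^2.$$

**Part (a).** Put $v=w/\alpha\in[0,1]$. From $\alpha^2-w^2=z_0x$ and $m=sx/\alpha$ we get
$$\Delta=\frac{z_0^2m^2}{s(1+v)^2},\qquad \Delta=s\alpha^2(1-v)^2\le(z_0^2-1)(1-v)^2.$$
Consequently,
$$H(z_0)-H(z)=\int_{z^2}^{z_0^2}\frac{y-1}y\,dy\ge\frac\Delta{z_0^2}\Bigl(z_0^2-1-\frac\Delta2\Bigr)\ge(2+s)m^2\,\frac{1-(1-v)^2/2}{(1+v)^2}.$$
The last fraction equals
$$\frac14+\frac{(1-v)(1+3v)}{4(1+v)^2},$$
which exceeds $1/4$ when $x>0$.

**Part (b).** Let $T=s/(2+s)$. We have
$$\alpha S^2=\tfrac12e^2(\alpha+1/\alpha)+\tfrac12m\ge e^2+\tfrac12m,$$
so it suffices to show $e^2+m/2\ge T^2$.

Since $z\le z_0$, we have $\eta\ge sw/(z_0-1/z_0)=(1+T)w/2$. Thus $e\ge T(1-u)$, where $u=(1+T)(1-w)/T$.

Suppose first that $u\le1$. Then $1+w\ge2-u/2$ and $sx=2T^2u(1+w)/(1-T^2)$. In particular, $\alpha^2\le1+4T^2u/(1-T^2)$, so
$$(1-T^2)^2\alpha^2\le(1-u)(1-T^2)^2+u(1-T^2)(1+3T^2)\le1+\frac u3\le\Bigl(1+\frac u6\Bigr)^2.$$
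It follows that
$$\frac m2=\frac{T^2u(1+w)}{(1-T^2)\alpha}\ge T^2u\,\frac{2-u/2}{1+u/6}\ge T^2u(2-u).$$
Adding $e^2\ge T^2(1-u)^2$ proves the claim.

At $u=1$ the same bound gives $m/2\ge T^2$. Both $m$ and $u$ increase with $x$, so this also settles the case $u>1$. ∎
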